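# The Skew Spectrum of Graphs by Direct Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kondor and Borgwardt showed that the reduced skew spectrum, a system of 49 invariants of a weighted directed graph on $n$ vertices, can be computed in $O(n^3)$ time. Their argument and its later acceleration rely on fast Fourier transforms on the symmetric group. We give a short proof that computes no transform. It expresses the 49 invariants as sums over the edges, and takes $O(n+m)$ operations for a graph with $m$ edges. We also give elementary proofs of the supporting theorems of their paper, correcting one, and reduce the cost of the complete skew spectrum from $O(n^6)$ to one matrix product plus $O(n^2)$ operations.

## 1. Introduction

A learning algorithm that takes graphs as input should not care in what order the vertices are listed. The skew spectrum of Kondor and Borgwardt (2008) achieves this through harmonic analysis on the symmetric group. Their main result is that its reduced form is a graph invariant with at most 49 non-zero components, computable in $O(n^3)$ operations. Along the way they state four theorems:

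1. The Fourier transform of a graph has at most five non-zero columns.
2. The complete skew spectrum has at most 85 non-zero components.
3. The Fourier transform of a graph costs $O(n^3)$ operations.
4. The other factors in the reduced skew spectrum are the transforms of seven explicit matrices.

We know of two routes to the main result. The original one uses (a) a two-level fast Fourier transform in the manner of Clausen (1989). The proofs of its second level and of the fourth theorem are omitted from that paper, and the second theorem is deferred to a report which we have not seen. Alternatively, as Bellante et al. (2025) note, one can use (b) the $O(n^2)$ transform of Clausen and Hühne (2017). According to its abstract, that work combines a structural analysis of Young's matrices with a multiresolution scheme. Both routes compute eight transforms with $n(n-1)$ coefficients each, only to form 49 inner products.

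We evaluate the inner products directly. Each is a sum over the group against a matrix coefficient that takes at most seven values, and collecting terms leaves only row sums, column sums and sums over edges. The proof consists of Lemmas 1 and 2, identity (4), and the calculation in Section 5.1. The one result it quotes is Young's formula for adjacent transpositions. To recover the original paper at full strength, we then treat the remaining theorems, although the main proof no longer needs them.

Several ingredients are borrowed. The relation of the skew spectrum to the triple correlation of Kakarala (1992) is due to Kondor (2007). Bellante et al. (2025) use it too, and observe that correlations count small subgraphs. Lemmas 1 and 2 are standard facts about invariant vectors and spherical functions (Diaconis, 1988). The sums in Table 1 are instances of the equivariant linear maps of Maron et al. (2019). Section 5.2 uses summed-area tables (Crow, 1984), and for two-row shapes the piecewise constancy it exploits can be seen in the basis of Filmus (2016). Section 5.3 uses the usual calculus of homomorphism numbers (Lovász, 2012; Puny et al., 2023).

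## 2. Graph Invariants

Throughout, $n\ge4$, and $A\in\mathbb R^{n\times n}$ is the adjacency matrix of a weighted directed graph without loops, so $A_{i,i}=0$. We write $m$ for the number of non-zero entries, $R_i$ and $C_i$ for the sums of row $i$ and column $i$, and $W$ for the sum of all entries. A **pair** is an ordered pair of distinct vertices.

Permutations in $\mathbb S_n$ are composed from right to left. The subgroup $\mathbb S_\ell$ fixes $\ell+1,\dots,n$, and $s_k$ exchanges $k$ and $k+1$. The graph is encoded as
$$f(\sigma)=A_{\sigma(n),\sigma(n-1)}. \tag{1}$$
This function is constant on each left $\mathbb S_{n-2}$-coset
$$S_{i,j}=\{\sigma\mid\sigma(n)=i,\ \sigma(n-1)=j\},$$
and each such coset has $(n-2)!$ elements.

Relabeling the vertices by $\pi$ replaces $f(\sigma)$ by $f(\pi^{-1}\sigma)$. Hence the **triple correlation**
$$c_\nu(\tau)=\sum_{\sigma\in\mathbb S_n}f(\sigma)\,f(\sigma\nu)\,f(\sigma\tau) \tag{2}$$
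is unchanged by relabeling, that is, it is a **graph invariant**.

The permutations fixing both $i$ and $j$ have seven orbits on pairs. We call these the **types** relative to $(i,j)$. Table 1 gives the number $N_a$ of pairs of type $a$ and their total weight $T_a(i,j)$.

The type of a permutation $\tau$ is the type of $(\tau(n),\tau(n-1))$ relative to $(n,n-1)$. The permutations of type $a$ therefore form a **double coset** $D_a=\mathbb S_{n-2}\,\nu_a\,\mathbb S_{n-2}$, with $\nu_a$ as in the table.

| $a$ | pairs | $N_a$ | $T_a(i,j)$ | $\nu_a$ | $(\nu_a(n),\nu_a(n-1))$ |
|---|---|---|---|---|---|
| 1 | $(i,j)$ | $1$ | $A_{i,j}$ | $\mathrm{id}$ | $(n,n-1)$ |
| 2 | $(j,i)$ | $1$ | $A_{j,i}$ | $s_{n-1}$ | $(n-1,n)$ |
| 3 | $(i,\ast)$ | $n-2$ | $R_i-A_{i,j}$ | $s_{n-2}$ | $(n,n-2)$ |
| 4 | $(j,\ast)$ | $n-2$ | $R_j-A_{j,i}$ | $s_{n-1}s_{n-2}$ | $(n-1,n-2)$ |
| 5 | $(\ast,j)$ | $n-2$ | $C_j-A_{i,j}$ | $s_{n-1}s_{n-2}s_{n-1}$ | $(n-2,n-1)$ |
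| 6 | $(\ast,i)$ | $n-2$ | $C_i-A_{j,i}$ | $s_{n-2}s_{n-1}$ | $(n-2,n)$ |
| 7 | $(\ast,\ast)$ | $(n-2)(n-3)$ | $W-\sum_{b\le6}T_b(i,j)$ | $s_{n-2}s_{n-3}s_{n-1}s_{n-2}$ | $(n-2,n-3)$ |

*Table 1.* The seven types. An asterisk stands for any vertex other than $i$ and $j$.

## 3. Irreps and the Fourier Transform

A **standard tableau** of shape $\lambda\vdash n$ fills the Young diagram of $\lambda$ with $1,\dots,n$, increasing along rows and down columns. **Young's orthonormal representation** $\rho_\lambda$ acts by orthogonal matrices on a space with an orthonormal basis $(e_t)$ indexed by these tableaux. It is given by the following rule (James & Kerber, 1981, Section 3.4).

The content of a box is its column number minus its row number. Let $d$ be the content of the box of $k+1$ in $t$ minus that of the box of $k$, and let $s_kt$ be $t$ with these two entries exchanged. Then
$$\rho_\lambda(s_k)\,e_t=d^{-1}e_t+\sqrt{1-d^{-2}}\;e_{s_kt}. \tag{3}$$
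If $k$ and $k+1$ share a row then $d=1$, and if they share a column then $d=-1$. In these cases the second term is absent. Otherwise $|d|\ge2$ and $s_kt$ is standard.

The **Fourier transform** of $g\colon\mathbb S_n\to\mathbb R$ consists of the matrices $\widehat g_\lambda=\sum_\sigma g(\sigma)\rho_\lambda(\sigma)$. We call the entries of a tableau outside its first row its **lower entries**.

**Lemma 1** *Column $t$ of $\widehat g_\lambda$ vanishes in each of the following cases:*

*(i) $g(\sigma s_k)=g(\sigma)$ for all $\sigma$, and $k,k+1$ share a column of $t$;*

*(ii) $g$ is constant on left $\mathbb S_\ell$-cosets, and $t$ has a lower entry that is at most $\ell$.*

**Proof.** If $g(\sigma s_k)=g(\sigma)$ for all $\sigma$, then $\widehat g_\lambda\rho_\lambda(s_k)=\widehat g_\lambda$, so by (3)
$$(1-d^{-1})\,\widehat g_\lambda e_t=\sqrt{1-d^{-2}}\;\widehat g_\lambda e_{s_kt}.$$
Taking $d=-1$ gives (i).

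For (ii), let $k+1\le\ell$ be the smallest lower entry of $t$. It begins the second row, so $d=-k$. The case $k=1$ is (i). For $k>1$, the smallest lower entry of $s_kt$ is $k$, so the right side vanishes by induction on $k$. ■

Call a standard tableau **flat** if $1,\dots,n-2$ lie in its first row. There are five flat tableaux: two of shape $(n-1,1)$, and one of each of the shapes $(n)$, $(n-2,2)$ and $(n-2,1,1)$.

A standard tableau of any one of these four shapes is determined by its at most two lower entries, and we store it that way. Arithmetic operations and square roots have unit cost.

**Lemma 2** *If $t$ and $u$ are flat tableaux of shape $\lambda$, then $[\rho_\lambda(\tau)]_{t,u}=[\rho_\lambda(\nu_b)]_{t,u}$ for all $\tau\in D_b$. This number can be computed in $O(1)$ operations.*

**Proof.** By (3), the vectors $e_t$ and $e_u$ are fixed by $s_1,\dots,s_{n-3}$, hence by $\mathbb S_{n-2}$. So $\langle e_t,\rho_\lambda(\tau)e_u\rangle$ is constant on double cosets. Each $\nu_b$ is a product of at most four $s_k$, so (3) expands $\rho_\lambda(\nu_b)e_u$ into at most 16 terms. ■

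## 4. The Skew Spectrum of Graphs

**Definition 1** (Kondor & Borgwardt, 2008) *Let $\nu$ range over one element of each $D_a$, and put $r_\nu(\sigma)=f(\sigma)f(\sigma\nu)$. The **skew spectrum** consists of the matrices*
$$\widehat q_{\nu,\lambda}=\widehat r_{\nu,\lambda}^{\,\top}\,\widehat f_\lambda,\qquad\lambda\vdash n.$$
*The **reduced skew spectrum** $\widehat q^{\,*}_{\nu,\lambda}$ is defined in the same way from $\widehat r^{\,*}_{\nu,\lambda}$, the matrix obtained by setting the non-flat columns of $\widehat r_{\nu,\lambda}$ to zero.*

Multiplying out and substituting $\sigma'=\sigma\tau$ gives
$$\widehat q_{\nu,\lambda}=\sum_{\sigma,\sigma'}r_\nu(\sigma)f(\sigma')\,\rho_\lambda(\sigma^{-1}\sigma')=\sum_\tau c_\nu(\tau)\,\rho_\lambda(\tau). \tag{4}$$
Thus every entry of $\widehat q_{\nu,\lambda}$ is a graph invariant.

By Lemma 1(ii), only the flat columns of $\widehat f_\lambda$, and hence of $\widehat q_{\nu,\lambda}$, can be non-zero. Reduction keeps just the flat rows of $\widehat q_{\nu,\lambda}$, which leaves $1+2^2+1+1=7$ entries for each $\nu$. We have proved the following.

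**Theorem 1** *The transform $\widehat f$ vanishes outside the five flat columns. Both spectra are graph invariants. The reduced skew spectrum consists of zeros and the 49 entries $[\widehat q_{\nu,\lambda}]_{t,u}$ with $t,u$ flat.*

The complete spectrum can be counted in the same way.

**Theorem 2** *With the representatives $\nu_1,\dots,\nu_7$, the skew spectrum has at most 85 non-zero entries.*

**Proof.** By Table 1, $r_{\nu_a}(\sigma)$ depends only on $\sigma(n-p+1),\dots,\sigma(n)$, where $p=2,2,3,3,3,3,4$ for $a=1,\dots,7$. By Lemma 1(ii), the tableau of a non-zero row of $\widehat q_{\nu_a,\lambda}$ has all its lower entries among the last $p$ numbers.

The shapes $(n)$, $(n-1,1)$, $(n-2,2)$, $(n-2,1,1)$ thus have at most $1,p,\binom p2,\binom p2$ non-zero rows and at most $1,2,1,1$ non-zero columns. This allows $p^2+p+1$ entries for each $a$, and $2\cdot7+4\cdot13+21=87$ in all.

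Now $\nu_2=s_{n-1}$ and $\nu_3=s_{n-2}$, and $r_{s_k}(\sigma s_k)=r_{s_k}(\sigma)$. In each of these two cases, Lemma 1(i) removes the row of shape $(n-2,1,1)$ with lower entries $k,k+1$. Each row held one of the entries counted, so at most 85 remain. ■

## 5. Computational Considerations

### 5.1. The Reduced Skew Spectrum

Together with Theorem 1, the next statement contains the main result of Kondor and Borgwardt. Define a symmetric $7\times7$ matrix by
$$M_{a,b}=\sum_{i\ne j}A_{i,j}\,T_a(i,j)\,T_b(i,j). \tag{5}$$

**Theorem 3** *For any $\nu\in D_a$ and any flat tableaux $t,u$ of shape $\lambda$,*
$$[\widehat q_{\nu,\lambda}]_{t,u}=\frac{((n-2)!)^2}{N_a}\sum_{b=1}^7M_{a,b}\,[\rho_\lambda(\nu_b)]_{t,u}. \tag{6}$$
*Consequently, the reduced skew spectrum can be computed in $O(n^2)$ operations from $A$, and in $O(n+m)$ operations from a list of weighted edges.*

**Proof.** By (2), (4) and Lemma 2,
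$$[\widehat q_{\nu,\lambda}]_{t,u}=\sum_{b=1}^7[\rho_\lambda(\nu_b)]_{t,u}\sum_{i\ne j}A_{i,j}\sum_{\sigma\in S_{i,j}}f(\sigma\nu)\sum_{\tau\in D_b}f(\sigma\tau).$$
Fix $\sigma\in S_{i,j}$. As $\tau$ runs over $D_b$, the pair $(\sigma\tau(n),\sigma\tau(n-1))$ visits each pair of type $b$ relative to $(i,j)$ exactly $(n-2)!$ times. So the innermost sum is $(n-2)!\,T_b(i,j)$, whatever $\sigma$ is.

As $\sigma$ runs over $S_{i,j}$, the pair $(\sigma\nu(n),\sigma\nu(n-1))$ runs over the $N_a$ pairs of type $a$ relative to $(i,j)$. It visits them equally often, because they form one orbit of the permutations fixing $i$ and $j$. Hence
$$\sum_{\sigma\in S_{i,j}}f(\sigma\nu)=\frac{(n-2)!}{N_a}\,T_a(i,j), \tag{7}$$
and (6) follows.

All of $R_i$, $C_i$, $W$ and $(n-2)!$ can be found in $O(n+m)$ operations. By Table 1, each edge then contributes to (5) in $O(1)$ operations. By Lemma 2, evaluating (6) takes $O(1)$ more. ■

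Equation (7) also supplies the seven matrices of the original Theorem 4.

**Corollary 1** *For $\nu\in D_a$, the matrices $\widehat r^{\,*}_{\nu,\lambda}$ form the Fourier transform of $r^*_\nu(\sigma)=[B_a]_{\sigma(n),\sigma(n-1)}$, where*
$$[B_a]_{i,j}=A_{i,j}\,T_a(i,j)/N_a .$$

**Proof.** By (7), this function is obtained by averaging $r_\nu$ over each $S_{i,j}$. The non-flat columns of its transform vanish by Lemma 1(ii). For flat $u$, the vector $\rho_\lambda(\sigma)e_u$ is constant on each $S_{i,j}$, so averaging leaves column $u$ unchanged. ■

The matrices $B_1$ and $B_2$ agree with those printed by Kondor and Borgwardt, but their list for $B_3,\dots,B_7$ needs correcting. In particular, the sums must omit $i$ and $j$. For a graph with a single directed edge, $r_\nu=0$ whenever $\nu\notin D_1$, yet the printed $B_3$, $B_4$ and $B_7$ are non-zero.

### 5.2. The Fourier Transform

Although Theorem 3 has no use for $\widehat f$, its computation is the subject of the original Theorem 3. The $O(n^2)$ bound below is due to Clausen and Hühne (2017), who treat all the subgroups $\mathbb S_{n-k}$. We derive the case of graphs directly from (3).

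Fix a flat tableau $u$ of shape $\lambda$. For any standard tableau $t$ of that shape, put $\phi_t(i,j)=[\rho_\lambda(\sigma)]_{t,u}$, where $\sigma\in S_{i,j}$. This is well defined because $\mathbb S_{n-2}$ fixes $e_u$, and
$$[\widehat f_\lambda]_{t,u}=(n-2)!\sum_{i\ne j}A_{i,j}\,\phi_t(i,j). \tag{8}$$
The matrix $\rho_\lambda(s_k)$ is an orthogonal involution, hence symmetric, so (3) gives
$$\phi_t(s_k(i),s_k(j))=d^{-1}\phi_t(i,j)+\sqrt{1-d^{-2}}\;\phi_{s_kt}(i,j). \tag{9}$$

Cut $\{1,\dots,n\}$ into at most five intervals: the lower entries of $t$, taken singly, and the maximal runs of other numbers. Products of these intervals divide the matrix into at most 25 **rectangles**.

**Lemma 3** *The function $\phi_t$ is constant on the pairs in each rectangle. The tables of these constants, for all $t$ together, can be computed in $O(n^2)$ operations.*

**Proof.** If $k$ and $k+1$ lie in one interval, they are both in the first row of $t$. Then $d=1$, and (9) says that $\phi_t$ is invariant under $s_k$. These transpositions generate all permutations preserving each interval, and such permutations act transitively on the pairs in each rectangle. This proves constancy.

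Lemma 2 gives the table of $\phi_u$. If $s_kt$ is standard, the square root in (9) is non-zero. Solving (9) at one pair in each rectangle of $s_kt$ that contains a pair then gives the table of $\phi_{s_kt}$ from that of $\phi_t$ in $O(1)$ operations.

Every tableau of shape $\lambda$ can be reached from $u$ in this way. With one lower entry, move it by unit steps within $\{2,\dots,n\}$. With two lower entries $x<y$, the conditions for being standard are $x\ge2$ and, for shape $(n-2,2)$, also $y\ge4$. So we may go by unit steps from $\{n-1,n\}$ to $\{x,n\}$ and then to $\{x,y\}$. There are $O(n^2)$ tableaux, and each table is computed once. ■

**Theorem 4** *The five flat columns of $\widehat f$ can be computed in $O(n^2)$ operations, including the computation of all constants.*

**Proof.** Compute the partial sums $P_{x,y}=\sum_{i\le x,\,j\le y}A_{i,j}$ for $0\le x,y\le n$ by running sums along rows and then along columns. The sum of $A$ over $(x,x']\times(y,y']$ is
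$$P_{x',y'}-P_{x,y'}-P_{x',y}+P_{x,y}.$$
By Lemma 3 and $A_{i,i}=0$, each of the $O(n^2)$ entries (8) is a linear combination of at most 25 such sums, with known coefficients. ■

### 5.3. The Complete Skew Spectrum

Kondor and Borgwardt introduced the reduced spectrum because their announced bound for the complete one was $O(n^6)$. Identity (4) gives a better bound.

**Theorem 5** *The complete skew spectrum can be computed from $A$ and $A^2$ in $O(n^2)$ operations, and hence from $A$ in $O(n^3)$.*

**Proof.** Let $F$ be a directed multigraph with three edges, loops allowed, and no isolated vertices. Up to isomorphism there are finitely many such $F$. Define
$$\hom(F)=\sum_{\psi\colon V(F)\to\{1,\dots,n\}}\ \prod_{(x,y)\in E(F)}A_{\psi(x),\psi(y)},$$
and let $\operatorname{inj}(F)$ be the same sum over injective $\psi$. Each $\hom(F)$ costs $O(n^2)$ operations:

1. If $F$ has a loop, it is zero.
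2. If $F$ is an oriented triangle, it is $\sum_{i,j}[A^2]_{i,j}A_{j,i}$ or $\sum_{i,j}[A^2]_{i,j}A_{i,j}$.
3. Otherwise, merge edges with the same two endpoints by multiplying copies of $A$ and $A^\top$ entrywise. What remains is a forest. Sum out its leaves one at a time, each by a matrix–vector product, and then sum over the roots.

Sorting the maps $\psi$ by their fibers gives $\hom(F)=\sum_\Pi\operatorname{inj}(F/\Pi)$. Here $\Pi$ runs over the partitions of $V(F)$, and $F/\Pi$ identifies the vertices in each block while keeping all three edges. One term is $\operatorname{inj}(F)$, and the others have fewer vertices. By induction, all the numbers $\operatorname{inj}(F)$ follow in $O(1)$ further operations.

For a pair $(x,y)$, let $F_{x,y}$ have the edges $(n,n-1)$, $(\nu(n),\nu(n-1))$ and $(x,y)$. By (2),
$$c_\nu(\tau)=K_{\tau(n),\tau(n-1)},\qquad K_{x,y}=\bigl(n-|V(F_{x,y})|\bigr)!\;\operatorname{inj}(F_{x,y}).$$
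The matrix $K$, with zero diagonal, can be filled in with $O(n^2)$ operations. Thus $c_\nu$ has the form (1), and Theorem 4 computes its transform. By (4), this transform is $\widehat q_\nu$. ■

## 6. Examples

We report no computer experiments, but (6) is easy to check by hand. For the complete graph, $f=r_\nu=1$, so $\widehat q_{\nu,(n)}=(n!)^2$ and all other components vanish. Here $M_{a,b}=n(n-1)N_aN_b$. Since $\sum_bN_b=n(n-1)$, formula (6) gives $(n!)^2$ for $\lambda=(n)$. For $\lambda=(n-2,2)$, the seven coefficients obtained from (3) are
$$1,\quad 1,\quad -\tfrac1{n-2}\ \text{(four times)},\quad \tfrac{2}{(n-2)(n-3)}.$$
Weighted by $N_b$ they sum to $2-4+2=0$, as required.

The formula also shows what the reduced spectrum can detect. In a simple undirected graph with degrees $\delta_i$, every edge $(i,j)$ has
$$T_1=T_2=1,\quad T_3=T_6=\delta_i-1,\quad T_4=T_5=\delta_j-1,\quad T_7=W-2\delta_i-2\delta_j+2.$$
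For given $n$, the reduced skew spectrum is therefore determined by the four numbers
$$\sum_i\delta_i,\qquad\sum_i\delta_i^2,\qquad\sum_i\delta_i^3,\qquad\sum_{i,j}A_{i,j}\,\delta_i\delta_j.$$
In particular, it cannot tell a hexagon from two disjoint triangles. The complete spectrum can. By Fourier inversion it determines $c_{\nu_4}$, whose value on $S_{n-2,n}$ is $(n-3)!\operatorname{tr}A^3$, and the two traces are $0$ and $12$.

## 7. Conclusions

The efficiency of the reduced skew spectrum does not depend on fast Fourier transforms. Mathematically, its 49 components are fixed linear combinations of the entries of one symmetric $7\times7$ matrix of edge sums. In practical terms, two passes over the edges give the reduced spectrum, and the complete spectrum can be had within the cubic bound originally obtained for the reduced one.
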